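# The Limits of Minimizing Spectral Model Mismatch in Dense Balanced Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SGC-GEN framework of Chen and Wu scores a clustering by a detection loss plus a model mismatch metric. Its first metric, $R_1$, is the spectral radius of the residual left by the fitted block model. SGC-GEN scores one candidate for each number of communities, so a natural improvement is to minimize $R_1$ over all labelings. We determine what this achieves in dense stochastic block models with a known, fixed number $K$ of equal communities, a common within-community probability and a common average edge variance. For fixed edge probabilities there is a sharp threshold for exact recovery. In the planted partition model with probabilities $p>q$, the minimizer is correct with high probability if $2(p-q)^2>p(1-p)+(K-1)q(1-q)$. Under the reverse strict inequality the true labeling is not even a local minimum, although spectral clustering finds it. For planted partitions with $n^{-1/2+\varepsilon}\le p-q\le n^{-1/6-\varepsilon}$, the number of mislabeled nodes divided by $\binom K2q(1-q)/(p-q)^2$ converges in law to a Bernoulli$(1/2)$ variable. In that range the expected error rate is polynomial in the signal-to-noise ratio, while the optimal rate is exponential.

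## I. Introduction

A generative model can be used to score a proposed set of communities. Chen and Wu [1] build their framework SGC-GEN on this idea. Spectral graph clustering (SGC) supplies one candidate for each number of communities, and the output is the candidate that minimizes a loss plus a mismatch to the stochastic block model (SBM) [2]. Their method SGC-EIG measures the mismatch by the spectral radius $R_1$ of the residual adjacency matrix. It ranks second among the fourteen methods in their experiments.

The candidate set is small, and one expects a larger search to help. For a penalized likelihood score it does, since the global optimizer attains the minimax error rate [3]. We show that for $R_1$ a larger search can destroy a correct answer. Our results concern the dense balanced SBMs of Sec. II-B, with $K$ known. The contributions are as follows.

- **A resolution limit.** We find $R_1$ to leading order, simultaneously for all labelings near the truth. It is flat until an explicit measure of the labeling errors reaches 1 (Theorem 1).
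- **A sharp threshold.** For fixed edge probabilities, minimizing $R_1$ recovers the communities if a single mislabeled node takes this measure above 1. If some single error leaves it below 1, then moving one suitable node to a wrong community lowers $R_1$ (Theorem 2).
- **A polynomial error rate.** In planted partitions whose gap $p-q$ is polynomially small but polynomially larger than $n^{-1/2}$, every minimizer mislabels polynomially many nodes. When $p-q\le n^{-1/6-\varepsilon}$, we obtain the limit law of the error and the exact constant in its mean (Theorem 3).

Spectral methods recover every label with high probability in all of these regimes [4], [5]. The failures are therefore due to the objective.

## II. General Framework

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_i$ is a coordinate vector. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. An event holds w.h.p. if its probability tends to 1 as $n\to\infty$.

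We write $x\prec y$ or $x=O_\prec(y)$ if, for each $\delta>0$, w.h.p. $|x|\le n^\delta y$ simultaneously for all nodes, labelings and spectral parameters under consideration. For random quantities, $o(\cdot)$ is meant in probability, with the same uniformity.

### B. Preliminaries

**Balanced SBM.** Fix $K\ge2$ and $\varepsilon>0$. The true labeling $g:[n]\to[K]$ has $K$ communities of size $n/K$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{g_ig_j})$ variables. We take

$$P=q\mathbf 1\mathbf 1^T+\gamma P_0,\qquad n^{-1/2+\varepsilon}\le\gamma\le1,$$

where $q$ is fixed and $P_0$ is a fixed symmetric matrix with distinct rows. We assume that the entries of $P$ lie in $[\varepsilon,1-\varepsilon]$, that its diagonal entries share a value $p$, and that

$$\sigma^2=\frac1K\sum_bP_{ab}(1-P_{ab})$$

does not depend on $a$. Examples are symmetric rings and hierarchies of communities, and the *planted partition model* $P_0=I$. A fixed $P$ is the case $q=0$, $\gamma=1$. The signal-to-noise ratio is $s^2$, where $s=\gamma\sqrt n/(K\sigma)$.

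**Model mismatch metric.** Given $h:[n]\to[K]$, let $\widehat P_{ab}$ be the fraction of pairs of distinct nodes with labels $a,b$ that are edges. Set it to 0 if there is no such pair. As in [1], define

$$B(h)_{ij}=A_{ij}-\widehat P_{h_ih_j}\quad(i\ne j),\qquad B(h)_{ii}=0,\qquad R_1(h)=\|B(h)\|.$$

We use the normalization $R(h)=R_1(h)/(\sigma\sqrt n)$.

### C. Problem Formulation

The loss function of SGC-EIG depends on a candidate only through its number of communities. For a given $K$ and any positive regularization parameter, optimizing its objective over all labelings therefore returns

$$\hat h\in\arg\min_{h:[n]\to[K]}R_1(h).$$

Ties may be broken arbitrarily. We always permute the labels of $h$ to agree best with $g$, and we write $\ell(h)$ for the number of mislabeled nodes. The *visibility* of $h$ is

$$\kappa(h)=\|X_h\|,\qquad (X_h)_{ic}=\frac{P_{g_ic}-P_{h_ic}}{\sigma\sqrt K}.$$

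The matrix $X_h$ has $K$ columns and $\ell(h)$ nonzero rows, so $\kappa(h)^2\asymp\gamma^2\ell(h)$.

## III. Theoretical Limits of Mismatch Minimization

### A. The Resolution of the Mismatch Metric

Let $Z_h$ be the $n\times K$ membership matrix of $h$. Put

$$W=\frac{A-\mathbb EA}{\sigma\sqrt n},\quad Q=\frac{Z_gPZ_g^T}{\sigma\sqrt n},\quad \widehat Q_h=\frac{Z_h\widehat PZ_h^T}{\sigma\sqrt n},\quad U=\sqrt{K/n}\,Z_g,\quad Y_h=Z_h-Z_g.$$

The residual splits into noise, a low-rank term and a diagonal term:

$$\frac{B(h)}{\sigma\sqrt n}=W+E_h+\Delta_h,\qquad E_h=Q-\widehat Q_h,\qquad \Delta_h=\operatorname{diag}\Big(\frac{\widehat P_{h_ih_i}-p}{\sigma\sqrt n}\Big).\tag{1}$$

**Lemma 1 (structure of the residual).**

(a) *If $\|W\|\le3$, then $R(g)=O(1)$, and every $h$ satisfies $\ell(h)=O(\gamma^{-2}(R(h)+1)^2)$.*

(b) *Uniformly over labelings with $\ell=\ell(h)=O(\gamma^{-2})$,*

$$\|Z_h^TWZ_h\|\prec\sqrt n+\ell,\qquad \|\widehat P-P\|\prec\frac{1+\gamma\ell}{n}.\tag{2}$$

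*Moreover $E_h=VCV^T$, where $V=(U,\gamma Y_h)$ has bounded norm and $C=C_0+O_\prec(1/s)$. The matrix $C_0$ is bounded, has zero diagonal blocks, and satisfies $VC_0V^T=X_hU^T+UX_h^T$. The extreme eigenvalues of $E_h$ are $\pm\kappa(h)+o(1)$.*

*Proof.* See Appendix B. ∎

**Theorem 1 (resolution limit).** *Let $F(\kappa)=2$ for $\kappa\le1$ and $F(\kappa)=\kappa+1/\kappa$ for $\kappa>1$. In a balanced SBM, for each fixed $L$,*

$$\max_{h:\ \kappa(h)\le L}|R(h)-F(\kappa(h))|=o(1).$$

*Every minimizer satisfies $\kappa(\hat h)\le1+o(1)$.*

*Proof.* See Appendix B. ∎

### B. The Threshold for Correct Community Detection

Theorem 1 leaves open whether the truth wins inside the flat region. The next result shows that it does not. Let

$$\kappa_0^2=\min_{a\ne b}\frac{1}{K\sigma^2}\sum_c(P_{ac}-P_{bc})^2,$$

so that $\kappa_0$ is the smallest visibility of a single error.

**Theorem 2 (exact recovery).** *Consider a balanced SBM with fixed $P$.*

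(a) *If $\kappa_0>1$, then w.h.p. $\ell(\hat h)=0$.*

(b) *If $\kappa_0<1$, then w.h.p. some $h$ with $\ell(h)=1$ has $R_1(h)<R_1(g)$. In particular, $\ell(\hat h)\ge1$.*

*Proof.* The full argument is in Appendices C and D. Part (a) follows from Theorem 1. Part (b) has three steps.

**Step 1.** Show that one end of the spectrum determines $R$ for all labelings with at most one error.

**Step 2.** Express the effect of an error at node $i$, which has order $1/n$, through the $i$-th entry of the extreme noise eigenvector.

**Step 3.** Find a node whose entry makes this effect negative. ∎

### C. The Error Rate of the Minimizer

In the planted partition model, $X_h$ has rank at most $K-1$ and $\|X_h\|_F^2=2\gamma^2\ell(h)/(K\sigma^2)$. Hence

$$\kappa(h)^2\ge\frac{\ell(h)}{\ell_*},\qquad \ell_*=\binom K2\frac{\sigma^2}{(p-q)^2}.\tag{3}$$

Equality holds when all unordered pairs of communities are confused equally often.

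**Theorem 3 (number of errors).** *Consider the planted partition model with $n^{-1/2+\varepsilon}\le p-q\le n^{-\varepsilon}$.*

(a) *For each fixed $\delta>0$, w.h.p.*

$$\frac{n^{-\delta}}{p-q}\le\ell(\hat h)\le(1+\delta)\ell_*.$$

*For each fixed $\beta\in[0,1)$, w.h.p. some labeling with $(\beta+o(1))\ell_*$ errors has smaller mismatch than $g$.*

(b) *If also $p-q\le n^{-1/6-\varepsilon}$, then*

$$\frac{\ell(\hat h)}{\ell_*}=\mathbf 1\{\lambda_1(W)>|\lambda_n(W)|\}+o(1).$$

*This ratio converges in law to Bernoulli$(1/2)$, and*

$$\frac{\mathbb E\,\ell(\hat h)}{n}=(1+o(1))\frac{K-1}{4Ks^2}.$$

*Proof.* See Appendix E. ∎

For comparison, the minimax error rate is $\exp(-(1+o(1))Ks^2/4)$ [3].

The two parts have different causes. In (a), the minimizer spends errors to make its communities nearly orthogonal to a noise eigenvector. Many labelings achieve this, and (b) describes how the near-tie among them is broken. Errors lower the fitted within-community densities, which moves the whole spectrum down through $\Delta_h$. This helps when the top eigenvalue determines $R_1$ and hurts when the bottom one does. Part (b) thus uses the zero diagonal in the definition of $B(h)$. In Theorems 1, 2 and 3(a), the term $\Delta_h$ is negligible.

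### D. Case Study: Two Communities

Take two equal communities with fixed $q<p$. SGC is then correct [1, Corollary 1]. By Theorem 2, the threshold condition for minimizing $R_1$ is

$$2(p-q)^2>p(1-p)+q(1-q).$$

The reverse inequality holds whenever $0<q<p\le1/3$, however small $q/p$ is. On the line $p+q=1$, it holds for $1/2<p<(5+\sqrt5)/10\approx0.724$. For such parameters, adding just the $n$ one-node modifications of the SGC output to the candidate set makes the output at $K=2$ wrong w.h.p.

## IV. Related Work

The extreme eigenvalues of a block model residual were proposed as test statistics by Bickel and Sarkar [6] and Lei [7]. Their null laws concern a single block or exactly recovered labels. Residual spectral norms are minimized for robust estimation in [8], [9], which give upper bounds on the estimation error. We know of no earlier recovery threshold or error lower bound specific to the minimizing labeling.

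Spectral norm arguments give error rates $O(1/s^2)$, as in Lei and Rinaldo [10], and Lemma 1(a) follows that standard argument. For spectral clustering this bound is loose, and the true rate is exponential [11], [12]. Theorem 3(b) shows that its order is attained by the estimator that optimizes the spectral norm itself.

The function $F$ is the familiar outlier transition for low-rank perturbations [13], [14]. Theorem 1 makes it uniform over labelings that may depend on the graph. It is also known that subcritical perturbations leave the extreme eigenvalues stuck to those of the noise [15], [16]. Lemma 4 uses the finite-rank reduction of those works and identifies the term of order $1/n$. The other random matrix inputs are stated in Appendix A.

## V. Conclusion and Future Work

In dense balanced SBMs, $R_1$ locates the communities up to visibility 1. Inside that region its minimizer fits the noise, so a larger candidate set can make SGC-EIG worse.

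We have not treated the critical case $\kappa_0=1$, sparse graphs or unbalanced models. Extending Theorem 3(b) to larger $p-q$ by our method would require finer information on sums of eigenvector entries.

# Supplementary Material

## Appendix A. Random Matrix Inputs

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $W$, with unit eigenvectors $v_j$ carrying independent random signs. Let $m(\zeta)=\int(\zeta-x)^{-1}\rho_{\rm sc}(dx)$, where $\rho_{\rm sc}$ is the semicircle law on $[-2,2]$. Its quantiles $\nu_j^{\rm sc}$ satisfy $2-\nu_j^{\rm sc}\asymp(j/n)^{2/3}$.

The entry variances of $W$ have a common row sum $1-O(1/n)$. Hence [17, Theorem 1.13 and Corollaries 1.11, 1.14], which allow a zero diagonal, give the following.

**(F1)** For deterministic unit vectors $b,b'$ and $\operatorname{Im}\zeta\ge n^{-1/2}$,

$$|\nu_j-\nu_j^{\rm sc}|\prec n^{-2/3},\qquad |b^Tv_j|\prec n^{-1/2},$$

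$$b^T(\zeta-W)^{-1}b'=m(\zeta)\,b^Tb'+O_\prec\big((n\operatorname{Im}\zeta)^{-1/2}\big).$$

The failure probabilities are smaller than any power of $n$.

A *generalized Wigner matrix* is real symmetric with independent centered entries on and above the diagonal. All variances have order $1/n$, and they sum to 1 in each row. Ours have bounded or Gaussian standardized entries. We use three results about them.

**(F2)** [18, Theorem 1.2] If $v$ is the top unit eigenvector and $b$ is a deterministic unit vector, then $\sqrt n|b^Tv|$ converges in law to $|N(0,1)|$.

**(F3)** [19, Theorem 1.6] For two such matrices with equal variances, the joint laws of finitely many extreme eigenvalues from either end, centered and multiplied by $n^{2/3}$, agree asymptotically. For the level repulsion hypothesis of that theorem, see [18, Section 5].

**(F4)** [20, Theorem 2.8] Let $H_0$ be such a matrix, $H_1$ an independent GOE matrix, and $0<t\le1$. The spectrum of $e^{-t/2}H_0+\sqrt{1-e^{-t}}H_1$ can be coupled with a GOE spectrum so that all corresponding eigenvalues differ by $O_\prec(1/(nt))$.

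These facts and Lemmas 2–4 below apply equally to $-W$.

## Appendix B. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

(a) For $h=g$, the entries of $\widehat P-P$ are block averages of $A-\mathbb EA$. They are $O(\|W\|/\sqrt n)$, so $R(g)=O(1)$.

For any $h$, (1) and $\operatorname{rank}E_h\le2K$ give $\|E_h\|_F^2=O((R(h)+1)^2)$. Rows of $Q$ from different communities are at distance at least $2c\gamma$, for a constant $c>0$. Call a node bad if its row of $E_h$ has norm at least $c\gamma$. There are $O(\gamma^{-2}(R(h)+1)^2)$ bad nodes.

If at least $n/K$ nodes are bad, the claim follows from $\ell(h)\le n$. Otherwise every community contains a good node. Good nodes from different communities have different rows of $\widehat Q_h$, and hence different labels. There are only $K$ labels, so $h$ agrees with $g$ on the good nodes up to a permutation.

(b) Hoeffding's inequality shows that $\|Z_g^TWZ_g\|\prec\sqrt n$ and that every entry of $WZ_g$ is $O_\prec(1)$. The matrix $Y_h$ has $\ell$ nonzero rows and $\|Y_h\|^2\le2\ell$. Expanding $Z_h=Z_g+Y_h$ gives the first bound in (2).

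All cells of $h$ have size $n/K+O(\ell)$. The noise therefore contributes $O_\prec(1/n+\ell/n^{3/2})$ to $\widehat P-P$. The mean contributes $O(\gamma\ell/n)$, through pairs that contain a mislabeled node. This proves the second bound.

Since $Y_h\mathbf 1=0$, we have $Y_hP=\gamma Y_hP_0$ and $X_h=-\gamma Y_hP_0/(\sigma\sqrt K)$. Thus

$$E_h=X_hU^T+UX_h^T-\frac{\gamma Y_hP_0Y_h^T}{\sigma\sqrt n}-\frac{Z_h(\widehat P-P)Z_h^T}{\sigma\sqrt n}.$$

Now $Z_h/\sqrt n$ is $V$ times a bounded matrix, and $\sqrt n\|\widehat P-P\|\prec1/s$. So the last two terms have the form $V\,O_\prec(1/s)\,V^T$.

Finally, $\|U^TX_h\|=O(\gamma\ell/\sqrt n)=o(1)$. When $U^TX=0$, the extreme eigenvalues of $XU^T+UX^T$ are $\pm\|X\|$. This gives the last assertion. ∎

### B. A resolvent estimate for all sparse directions

**Lemma 2.** *Fix $z>2$. Then $x^T(z-W)^{-1}x=m(z)+o(1)$, uniformly over unit vectors $x$ in the span of the columns of $U$ and at most $n^{1-\varepsilon}$ coordinate vectors.*

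*Proof.* Let $a=(z-2)/2$ and

$$\Phi_x(W)=\max_{\|y\|\le1/a}\big(2x^Ty-y^T(z-W)y\big).$$

This function of $W$ is convex and $a^{-2}$-Lipschitz in Frobenius norm. It equals $x^T(z-W)^{-1}x$ when $\|W\|\le2+a$, which holds w.h.p.

By (F1), the spectral measure of $W$ at a deterministic unit vector converges in probability to $\rho_{\rm sc}$. So the median of $\Phi_x$ is $m(z)+o(1)$, uniformly in $x$. Talagrand's inequality [23] bounds the probability of a deviation $t$ from the median by $4e^{-cnt^2}$. For fixed $t$, the vectors in question have a $t$-net of size $e^{o(n)}$. A union bound and $\|(z-W)^{-1}\|\le1/a$ finish the proof. ∎

### C. Proof of Theorem 1

Let $\kappa(h)\le L$, so that $\ell(h)=O(\gamma^{-2})=O(n^{1-2\varepsilon})$. Write $E_h=SDS^T$, where the columns of $S$ are an orthonormal basis of its range. For fixed $z>2$, Lemma 2 gives $S^T(z-W)^{-1}S=m(z)I+o(1)$. By Lemma 1(b),

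$$\lambda_1\big((z-W)^{-1/2}E_h(z-W)^{-1/2}\big)=m(z)\kappa(h)+o(1).$$

The left side is less than 1 exactly when $\lambda_1(W+E_h)<z$.

The function $m$ decreases from 1 to 0 on $[2,\infty)$, and $m(\kappa+1/\kappa)=1/\kappa$ for $\kappa\ge1$. Also $\lambda_1(W+E_h)\ge\nu_{2K+1}=2-o(1)$. Taking $z$ in arbitrarily fine finite grids gives $\lambda_1(W+E_h)=F(\kappa(h))+o(1)$, uniformly in $h$. The same holds for $-W-E_h$, and $\|\Delta_h\|=O(n^{-1/2})$. This proves the formula.

A minimizer has $R(\hat h)\le R(g)=2+o(1)$. By Lemma 1(a), its visibility is bounded w.h.p. The formula then gives $\kappa(\hat h)\le1+o(1)$. ∎

## Appendix C. The Spectral Edge at Scale $1/n$

### A. The noise matrix

Put $v=v_1$ and

$$\omega=\frac{n^{-2/3}}{\log n},\qquad J=[\nu_1-\omega,\nu_1+\omega],\qquad G(z)=\sum_{j\ge2}\frac{v_jv_j^T}{z-\nu_j}.$$

Define the events $\Omega_\pm=\{\pm(\nu_1+\nu_n)>n^{-0.9}\}$.

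Fix a deterministic family of $O(n)$ unit vectors that includes the coordinate vectors and the columns of $U$. Call a possibly random vector *tame* if it is a linear combination of this family whose coefficients have absolute sum $O_\prec(1)$.

**Lemma 3.**

(i) *W.h.p. $\nu_2<\nu_1-2\omega$. Each of $\Omega_+$ and $\Omega_-$ has probability tending to $1/2$.*

(ii) *For tame $x,y$ and $z\in J$, we have $x^Tv\prec n^{-1/2}$ and $x^TG(z)y=x^Ty+O_\prec(n^{-1/20})$.*

(iii) *The coordinates of $\sqrt n\,v$ along finitely many deterministic orthonormal vectors converge jointly to independent standard normals. In each community, the empirical law of the entries of $\sqrt n\,v$ converges in probability to $N(0,1)$, and $v$ has squared mass $1/K+o(1)$.*

*Proof.* (i) Let $D$ be diagonal, with independent entries $\pm\sqrt{p(1-p)}/(\sigma\sqrt n)$ that are independent of $W$. Then $\widetilde W=W+D$ is a generalized Wigner matrix. Denote its eigenvalues by $\tilde\nu_j$.

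Suppose that a symmetric matrix $T$, determined by $W$, satisfies $\|T\|^2\prec n^{2/3}$ and $\max_i\|Te_i\|\prec1$. Conditionally on $W$, the matrix $TDT$ is a Rademacher series with variance parameter $O(n^{-1}\|T\|^2\max_i\|Te_i\|^2)$. The vector $TDv$ is one with variance parameter $O_\prec(1/n)$. The norm of such a series is $O_\prec$ of the square root of this parameter [24], so

$$\|TDT\|\prec n^{-1/6},\qquad\|TDv\|\prec n^{-1/2}.\tag{4}$$

By (F1), we may take $T=(z-W)^{-1/2}$ with $z=\nu_1+n^{-2/3}$. Then $z-\widetilde W$ lies between the quadratic forms $(1\pm O_\prec(n^{-1/6}))(z-W)$. Hence $\tilde\nu_j-\nu_j\prec n^{-5/6}$ for $j=1,2$. The same holds for $j=n$, by considering $-W$.

The Gaussian matrix with the variances of $\widetilde W$ has the form in (F4) with $t\asymp1$, up to a scalar factor $1+O(1/n)$. By (F3) and (F4), the vector $n^{2/3}(\nu_1-2,\nu_2-2,\nu_n+2)$ thus has the same subsequential limit laws as for the GOE. The limiting GOE edge process is simple, and its top point has the continuous Tracy–Widom law [21]. This proves the gap bound.

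Let $x_1\ge\dots\ge x_n$ be GOE eigenvalues. The law of $x_1+x_n$ is symmetric, so it remains to exclude a limiting atom of $n^{2/3}(x_1+x_n)$ at zero. The joint density is proportional to $\prod_{i<j}(x_i-x_j)_+\prod_ie^{-nx_i^2/4}$, which is multivariate totally positive of order two. This property passes to marginals and implies that $x_1$ is stochastically increasing in $x_n$ [22].

We can therefore write $x_1=\psi(x_n,\xi)$, with $\xi$ independent of $x_n$ and $\psi$ nondecreasing in its first argument. Conditioning on $\xi$ gives

$$\Pr(|x_1+x_n|\le tn^{-2/3})\le\sup_a\Pr(|x_n-a|\le tn^{-2/3}).$$

The right side tends to 0 as $n\to\infty$ and then $t\to0$.

(ii) The first bound is in (F1). For the second, it suffices by bilinearity to treat members $b,b'$ of the fixed family. Let $\eta=n^{-1/10}$, $\zeta=2+i\eta$ and $d_j=(j/n)^{2/3}$. By (F1) and the gap bound, $0<(z-\nu_j)^{-1}\prec1/d_j$ for $j\ge2$. Therefore

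$$\big|b^T\big(G(z)-(\zeta-W)^{-1}\big)b'\big|\prec\frac1{n\eta}+\frac1n\sum_{j\ge2}\frac{\eta}{d_j(\eta+d_j)}=O(\sqrt\eta).$$

Now use (F1) and $m(\zeta)=1+O(\sqrt\eta)$.

(iii) By (i) and (ii), the bounds (4) also hold for $T=G(\nu_1)^{1/2}$. Project the eigenvalue equation of $\widetilde W$ onto $v^\perp$. This shows that its top eigenvector is proportional to

$$\tilde v=v+T(I-S)^{-1}TDv,\qquad S=T\big(D+(\nu_1-\tilde\nu_1)I\big)T,\qquad\|S\|\prec n^{-1/6}.$$

In particular, $\|\tilde v-v\|\prec n^{-1/6}$.

For a deterministic unit vector $b$ we have $\|Tb\|\prec1$. Hoeffding's inequality, conditionally on $W$, gives $b^TT^2Dv\prec\|T^2b\|/n\prec n^{-2/3}$. The remaining part of $b^T(\tilde v-v)$ is $O(\|Tb\|\|S\|\|TDv\|)\prec n^{-2/3}$. So (F2) holds for $v$. The random sign of $v$ and the Cramér–Wold device give joint normality.

Applying this to pairs of coordinates, and using exchangeability within a community, gives convergence of the empirical laws by Chebyshev's inequality. Each community then has squared mass at least $1/K-o(1)$. These masses sum to 1. ∎

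### B. Low-rank perturbations

**Lemma 4.** *Let $E=VCV^T$, where $C$ is symmetric and $V$ has a bounded number of columns, all tame. Suppose that $I-E$ is invertible and that $C'=(I-CV^TV)^{-1}C$ satisfies $\|C'\|\prec1$. Let $j$ be the number of eigenvalues of $E$ above 1.*

*Then w.h.p. $\mu=\lambda_{j+1}(W+E)$ is the only eigenvalue of $W+E$ in $J$, and*

$$\mu=\nu_1+v^TE(I-E)^{-1}v+o(1/n)=\nu_1+O_\prec(1/n).\tag{5}$$

*It has a unit eigenvector $w$ such that $\|w-v\|=o(1)$, $\|Ew\|\prec n^{-1/2}$, and $x^Tw\prec n^{-1/2}$ for tame $x$.*

We have $E(I-E)^{-1}=VC'V^T$ and $C'=C+CV^T(I-E)^{-1}VC$. So for tame $V$ the hypotheses hold with $j=0$ whenever $C$ is bounded and $\|E\|\le1-c$ for a constant $c>0$.

*Proof.* For $z\in J$ and $t\in[0,1]$, let $\Gamma=V^TG(z)V$ and $\Gamma_t=(1-t)V^TV+t\Gamma$. By Lemma 3(ii), the matrix

$$I-C\Gamma_t=(I-CV^TV)\big(I-tC'(\Gamma-V^TV)\big)$$

is invertible. The eigenvalues of $C\Gamma_t$ are real because $\Gamma_t\succeq0$. By continuity in $t$, exactly $j$ eigenvalues of $G(z)^{1/2}EG(z)^{1/2}$ exceed 1, and none equals 1.

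Thus the compression of $W+E$ to $v^\perp$ has $j$ eigenvalues above $J$ and none in $J$. By interlacing, only $\lambda_{j+1}(W+E)$ can lie in $J$.

Next put

$$\xi(z)=(I-C\Gamma)^{-1}CV^Tv=\big(C'+O_\prec(n^{-1/20})\big)V^Tv,\qquad w(z)=v+G(z)V\xi(z).$$

Then $\|\xi\|\prec n^{-1/2}$, $Ew=V\xi$, and

$$(z-W-E)w=\big(z-\nu_1-v^TV\xi(z)\big)v.$$

Since $v^TV\xi\prec1/n$, the scalar on the right changes sign on $J$. Its zero is $\mu$, which proves (5).

Finally, $\|w-v\|^2\le\|G\|\,\xi^T\Gamma\xi\prec n^{-1/3}$. The other bounds on $w$ follow from Lemma 3(ii), and normalizing $w$ does not affect them. ∎

## Appendix D. Proof of Theorem 2

(a) If $\ell(h)\ge1$, some row of $X_h$ has norm at least $\kappa_0$. Hence $\kappa(h)\ge\kappa_0>1$, and by Theorem 1, w.h.p. no such $h$ is a minimizer.

(b) Let $(a,b)$ attain the minimum that defines $\kappa_0$. For a node $i$ in community $a$, let $h^i$ be the labeling that moves $i$ to $b$. Then $X_{h^i}U^T=\kappa_0e_id^T$, where $d$ is a deterministic unit vector in the range of $U$ that does not depend on $i$. Note that $e_i^Td=O(n^{-1/2})$.

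For $h=g$ and $h=h^i$, Lemma 1(b) gives $\|\Delta_h\|\prec n^{-3/2}$ and $C=C_0+O_\prec(n^{-1/2})$. The columns of $V$ are tame. Since $\kappa_0<1$, Lemma 4 applies at both ends of the spectrum. The extreme eigenvalues in (1) are therefore $\nu_1+O_\prec(1/n)$ and $\nu_n+O_\prec(1/n)$.

On $\Omega_+$, the top eigenvalue determines $R$ for all these labelings. Put $x_i=\sqrt n\,e_i^Tv$ and $y=\sqrt n\,d^Tv$. Evaluating (5) in the plane spanned by $e_i$ and $d$ gives $R(g)=\nu_1+o(1/n)$ and

$$n\big(R(h^i)-R(g)\big)=\frac{2\kappa_0x_iy+\kappa_0^2(x_i^2+y^2)}{1-\kappa_0^2}+o(1),$$

uniformly in $i$.

By Lemma 3(iii), $y$ converges in law to $N(0,1)$, and the values $x_i$ in community $a$ become dense in every bounded interval. We can thus choose $i$ with $x_i=-y+o(1)$. For this node the right side equals

$$-\frac{2\kappa_0}{1+\kappa_0}\,y^2+o(1),$$

which is negative w.h.p.

On $\Omega_-$, apply the same argument to $-W$ and $-d$. The union $\Omega_+\cup\Omega_-$ holds w.h.p. ∎

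## Appendix E. Proof of Theorem 3

Here $\gamma=p-q\le n^{-\varepsilon}$. By Theorem 1 and (3), $\ell(\hat h)\le(1+o(1))\ell_*$, so we consider only labelings with $\ell(h)\le2\ell_*$. Put

$$\Lambda_\pm(h)=\frac{\lambda_1(\pm B(h))}{\sigma\sqrt n},\qquad \tau=\frac{2\gamma\ell_*}{\sigma n^{3/2}}\asymp\frac1{sn}.$$

Then $R=\max(\Lambda_+,\Lambda_-)$. Write $\nu_+=\nu_1$, $\nu_-=-\nu_n$, $v_+=v_1$ and $v_-=v_n$.

### A. A reference matrix

Let $u=\mathbf 1/\sqrt n$. Let $\overline\Pi_h$ be the orthogonal projection onto the range of $Z_h$, and let $\Pi_h=\overline\Pi_h-uu^T$. Since $\ell(h)=o(n)$, we have $\|\Pi_h-\Pi_g\|=o(1)$. Also $Q=(u^TQu)uu^T+s\Pi_g$. Define

$$M=W+s\Pi_g-(u^TWu)uu^T,$$

and note that $u^TWu\prec n^{-1/2}$.

Lemma 4, with $V=U$, applies to $M$ with $j=K-1$ and to $-M$ with $j=0$. The numbers $\mu_+=\lambda_K(M)$ and $\mu_-=\lambda_1(-M)$ therefore satisfy

$$\mu_\pm=\nu_\pm-\|\Pi_gv_\pm\|^2+o(1/n).\tag{6}$$

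The corresponding unit eigenvectors satisfy

$$w_\pm=v_\pm+o(1),\qquad s\|\Pi_gw_\pm\|\prec n^{-1/2},\qquad x^Tw_\pm\prec n^{-1/2}\ \text{ for tame }x.\tag{7}$$

By the definition of $\widehat P$, we have $Z_h^TB(h)Z_h=0$. It follows that $u^T\widehat Q_hu=u^T(W+Q+\Delta_h)u$ and $\Pi_h\widehat Q_hu=\Pi_h(W+\Delta_h)u$. So (1) becomes

$$\frac{B(h)}{\sigma\sqrt n}=M_h+\Delta_h',\qquad M_h=M-N-uf^T-fu^T,\tag{8}$$

where

$$N=\Pi_h\widehat Q_h\Pi_h,\qquad f=\Pi_h(W+\Delta_h)u,\qquad\Delta_h'=\Delta_h-(u^T\Delta_hu)uu^T.$$

Suppose that cell $a$ of $h$ contains $\ell_a$ mislabeled nodes, and let $\ell=\sum_a\ell_a$. A fraction $2K\ell_a/n+O(\ell^2/n^2)$ of the pairs in this cell join different communities. By the first bound in (2),

$$\widehat P_{aa}-p=-\frac{2K\gamma\ell_a}{n}+O\Big(\frac{\gamma\ell^2}{n^2}\Big)+O_\prec\Big(\frac1n+\frac{\ell}{n^{3/2}}\Big).$$

Relative to $\gamma\ell_*/n$, the error terms are $O_\prec(\gamma+1/s)=o(1)$. Hence $\Delta_h$ equals $-K\tau\ell_a/\ell_*+o(\tau)$ on cell $a$, and $\|\Delta_h\|+\|\Delta'_h\|=O(\tau)$.

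By Lemma 3(iii) and (F1), each of $v_\pm$ has squared mass $1/K+o(1)$ on every cell, and $u^Tv_\pm=o(1)$. Thus

$$x^T\Delta_h'x=-\tau\frac{\ell(h)}{\ell_*}+o(\tau)\quad\text{for unit vectors }x=v_\pm+o(1).\tag{9}$$

Finally, $N=s\Pi_h\Pi_g\Pi_h-\Pi_hE_h\Pi_h$ and $\|E_h\|=O(1)$. Together with (2), this gives

$$\tfrac s2\Pi_h\preceq N\preceq2s\Pi_h,\qquad\|f\|\prec n^{-1/2}+s^{-2}.\tag{10}$$

### B. A lower bound for all labelings

We claim that, uniformly in $h$,

$$\Lambda_\pm(h)\ge\mu_\pm\mp\tau\frac{\ell(h)}{\ell_*}-o(\tau).\tag{11}$$

For the upper sign, note that $\Pi_h$ has rank $K-1$. So the span of the top $K$ eigenvectors of $M$ contains a unit vector $x$ with $\Pi_hx=0$. The top $K-1$ eigenvectors lie within $O(1/s)$ of the range of $\Pi_g$, and $\|\Pi_gx\|=o(1)$. Hence $x=w_++o(1)$ up to sign. Also $x^TM_hx=x^TMx\ge\mu_+$. Now apply (8) and (9).

For the lower sign, use the test vector $w_-$ and put $t=\|\Pi_hw_-\|$. By (7) and (10),

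$$-w_-^TM_hw_-\ge\mu_-+\tfrac s2t^2-2\|f\|\,|u^Tw_-|\,t\ge\mu_--\frac{2\|f\|^2(u^Tw_-)^2}{s}=\mu_--o(\tau).$$

Again apply (8) and (9).

### C. Labelings that nearly attain the bound

Fix $\beta\in[0,1)$ and a sign, and write $w=w_\pm$ and $\mu=\mu_\pm$. We construct $h$ with $\ell(h)=(\beta+o(1))\ell_*$ and

$$\Lambda_\pm(h)\le\mu_\pm\mp\beta\tau+o(\tau)+O_\prec(\gamma^2/n),\qquad\Lambda_\mp(h)=\nu_\mp+O_\prec(1/n).\tag{12}$$

**Construction.** For each pair $a<b$, move $\lfloor\beta\sigma^2/\gamma^2\rfloor$ predetermined nodes from community $a$ to cell $b$, using disjoint sets of nodes. Call the result $h^0$. By the equality case of (3), $\kappa(h^0)^2=\beta+o(1)$. Add the normalized nonzero columns of $Y_{h^0}$ to the deterministic family of Appendix C, so that the columns of $\gamma Y_{h^0}$ are tame.

Let $w'=w-(u^Tw)u$, and let $S_a(h)$ be the sum of the entries of $w'$ over cell $a$. Then $\sum_aS_a(h)=0$ and

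$$\|\Pi_hw\|^2=\sum_a\frac{S_a(h)^2}{|h^{-1}(a)|}.$$

By (7), both $S_a(g)$ and $S_a(h^0)-S_a(g)$ are $O_\prec(1/(\gamma\sqrt n))$.

By (7) and Lemma 3(iii), each community has a linear number of unmoved nodes with $\sqrt n\,w_i'\in[1,2]$. The same holds for $[-2,-1]$. For $a=1,\dots,K-1$, move such nodes, with the sign of $S_a$, from cell $a$ to cell $K$ until $|S_a|\le2/\sqrt n$.

This takes $O_\prec(1/\gamma)=o(\ell_*)$ moves. For the resulting labeling $h$, the columns of $\gamma Y_h$ are tame, and

$$\ell(h)=(\beta+o(1))\ell_*,\qquad\kappa(h)^2=\beta+o(1),\qquad\|\Pi_hw\|=O(1/n).$$

**An approximate eigenvector.** The vector

$$r=(\pm M_h-\mu)w=\mp\big(Nw+(f^Tw)u+(u^Tw)f\big)$$

lies in the range of $\overline\Pi_h$. Since $f=\Pi_hf$, (7) and (10) give

$$\|r\|^2\prec\frac{\gamma^2+s^{-4}}{n},\qquad|w^Tr|\prec n^{-3/2}.\tag{13}$$

Here we used $s/n\asymp\gamma/\sqrt n$ and $1/n\le\gamma^2$. The quantities $s^{-4}/n$ and $n^{-3/2}$ are smaller than $\tau$ by a power of $n$.

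**The upper bound.** Let $c=(1-\sqrt\beta)/2$. By (1) and (8),

$$M_h=W+E_h+(u^T\Delta_hu)uu^T.$$

Both $uu^T$ and $\overline\Pi_h$ have the form $VCV^T$ with $V=(U,\gamma Y_h)$ and bounded $C$. Also $\|E_h\|=\sqrt\beta+o(1)$ and $\sqrt\beta+c<1$. So Lemma 4 applies with $j=0$ to $M_h$, to $-M_h$, and to $\pm M_h+c\overline\Pi_h$.

The last matrix has top eigenvector $w+o(1)$ and top eigenvalue $\nu_\pm+O_\prec(1/n)$. Its other eigenvalues are below $\nu_\pm-\omega$. Its Rayleigh quotient on $w^\perp$ is therefore at most $\nu_\pm-\omega/2$, which is less than $\mu$. In other words,

$$y^T(\pm M_h-\mu)y\le-c\|\overline\Pi_hy\|^2\qquad\text{for all }y\perp w.$$

For any unit vector $x=aw+y$ with $y\perp w$, it follows that

$$x^T(\pm M_h-\mu)x\le|w^Tr|+2\|r\|\|\overline\Pi_hy\|-c\|\overline\Pi_hy\|^2\le|w^Tr|+\frac{\|r\|^2}{c}.$$

By (13), $\lambda_1(\pm M_h)\le\mu+o(\tau)+O_\prec(\gamma^2/n)$.

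This eigenvalue is separated from the others by at least $\omega/2$, and its eigenvector is $v_\pm+o(1)$. Since $\|\Delta_h'\|=O(\tau)=o(\omega)$, first-order perturbation theory and (9) show that adding $\pm\Delta_h'$ changes it by $\mp\beta\tau+o(\tau)$. This proves the first half of (12). The second half is (5) for $\mp M_h$.

### D. Proof of part (a)

On $\Omega_\pm$, use the construction with the same sign. By (6) and (12), it gives

$$R(h)\le\nu_\pm-\|\Pi_gv_\pm\|^2+o(1/n).\tag{14}$$

By Lemma 3(iii), $n\|\Pi_gv_\pm\|^2$ converges in law to $\chi^2_{K-1}$, which is almost surely positive.

Now let $h'$ be any labeling with $\ell(h')\le n^{-\delta}/\gamma$. This includes $g$. The columns of $V=(U,n^\delta\gamma Y_{h'})$ are tame. By Lemma 1(b), $E_{h'}=VCV^T$ with $\|C\|\prec n^{-\delta}+1/s$. Lemma 4 and $\|\Delta_{h'}\|=O(\tau)=o(1/n)$ give

$$\Lambda_\pm(h')=\nu_\pm+o(1/n),$$

uniformly in $h'$. By (14), w.h.p. $R(h)<R(h')$ for all such $h'$. This proves both the lower bound on $\ell(\hat h)$ and the assertion about $\beta$.

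### E. Proof of part (b)

Now $\gamma^2/(n\tau)\asymp\gamma^3\sqrt n\le n^{-3\varepsilon}$. So the term $O_\prec(\gamma^2/n)$ in (12) is $o(\tau)$.

On $\Omega_+$, (11) and (12) give

$$\mu_+-\tau\frac{\ell(\hat h)}{\ell_*}-o(\tau)\le R(\hat h)\le\mu_+-\beta\tau+o(\tau)$$

for every fixed $\beta<1$. Together with the upper bound on $\ell(\hat h)$, this yields $\ell(\hat h)/\ell_*=1+o(1)$.

On $\Omega_-$, take $\beta=0$ to obtain

$$\mu_-+\tau\frac{\ell(\hat h)}{\ell_*}-o(\tau)\le R(\hat h)\le\mu_-+o(\tau).$$

Hence $\ell(\hat h)/\ell_*=o(1)$. Each of the two events has probability tending to $1/2$, by Lemma 3(i).

By Lemma 1(a), $\ell(\hat h)/\ell_*$ is bounded on the event $\|W\|\le3$. By (F1), the complement of this event has probability $O(n^{-2})$. Therefore $\mathbb E\,\ell(\hat h)=(\tfrac12+o(1))\ell_*$. The identity $\ell_*/n=(K-1)/(2Ks^2)$ completes the proof. ∎
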